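\documentclass[onecolumn,nofootinbib,notitlepage,tightenlines,11pt]{revtex4-1}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{mythm}{Theorem}
\newtheorem{myprop}[mythm]{Proposition}
\newtheorem{mycor}[mythm]{Corollary}
\theoremstyle{definition}
\newtheorem{mydef}{Definition}

\newcommand{\prlsection}[1]{\emph{#1}.---}
\newcommand{\W}{\mathsf{W}}
\newcommand{\V}{\mathsf{V}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\BSC}{\mathrm{BSC}}
\newcommand{\BEC}{\mathrm{BEC}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{Universal Polar Codes Beyond the Less Noisy Order:\\ Single-Letter Bounds on the Rate Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove three results on the universality of standard polar codes under successive cancellation decoding, for a decoder that knows the true statistics. First, a polar code built for one binary source with side information can be used for any other at a rate loss bounded by an explicit single-letter integral. The underlying inequality holds at every blocklength and contains the known theorem for less noisy channels as a case where the integral is zero. Second, at an asymptotic cost of at most $0.072$ bits per symbol, one polar code serves all binary sources whose conditional entropy is at most a given value. For binary-input symmetric channels of capacity $\frac12$ we obtain a common polar code of rate $0.445$, improving the previous value $0.404$. Third, for binary inputs the less noisy relation is necessary if the loss is to vanish for every input distribution. Contrary to an earlier claim, the loss can be positive for a more capable pair of channels at the input that maximizes $I(X;Y)-I(X;Z)$.
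\end{abstract}

\maketitle

A polar code is specified by a set of indices, and this set depends on the source or channel for which the code is designed. If the actual statistics differ from the design, some of these indices may become unreliable under successive cancellation (SC) decoding and have to be given up. This article bounds how many.

Sutter and Renes \cite{sutter13} stated two conditions under which no rate is lost. Their Theorem~10 says that no index has to be given up if the actual channel $\W:\mathcal X\to\mathcal Y$ is less noisy than the design channel $\V:\mathcal X\to\mathcal Z$. In the first part of this article we remove the assumption that the channels are comparable. For any two sources $S$ and $T$, each consisting of a bit and side information, and at every blocklength $n$, the conditional entropies $h_i^n$ of the polarized bits satisfy
\begin{equation}\label{eq:intro}
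\frac1n\sum_{i=1}^n\big[h_i^n(S)-h_i^n(T)\big]^+\le\frac1{\ln2}\int_0^1(1-x)\big[J_T(1-x^2)-J_S(1-x^2)\big]^+dx .
\end{equation}
Here $J_S$ is a Fisher information computed from a single copy of $S$. For less noisy channels the right-hand side is zero, which gives back their theorem. In general it bounds the asymptotic fraction of indices that are good for $T$ but not for $S$. We derive \eqref{eq:intro} from an exact tensorization identity that holds for all finite alphabets.

Their other condition \cite[Theorem~7]{sutter13} is that $\W$ be more capable than $\V$ and that the input maximize $I(X;Y)-I(X;Z)$. We give a counterexample to this statement, so some loss of rate is unavoidable for more capable channels. In the second part we show that the loss is always small, even for a much larger class. For large $n$, giving up at most $0.072\,n$ indices makes the polar code for a binary source $T$ reliable for \emph{all} binary sources whose conditional entropy is at most that of $T$. The indices given up do not depend on the actual source, and the input distribution is arbitrary. Finally, we prove that for binary inputs the less noisy relation is exactly the condition for having no loss at every input distribution.

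\prlsection{Previous work}
The less noisy theorem was found independently by \c Sa\c so\u glu and Wang \cite[Appendix~A]{sasoglu13}, who also asked for the weakest relations preserved by polarization. Hassani, Korada and Urbanke \cite{hassani09} showed that the binary erasure channel (BEC) and the binary symmetric channel (BSC) of capacity $\frac12$ have no common polar code of rate above $0.482$. For a pair of channels they gave convergent multi-letter bounds. For the class of all symmetric channels of capacity $C$ they gave a lower bound, based on the Bhattacharyya parameter, whose largest gap to $C$ is about $0.15$. At $C=\frac12$ they improved it to $0.404$, the best earlier value known to us. Liu, Hassani and Urbanke \cite{liu13} determined the best channel that is degraded with respect to this class. Renes, Sutter and Hassani \cite{renes14} gave sufficient conditions for inclusion and for non-inclusion of the index sets at each level of the polarization tree. The codes of \cite{hassani13,sasoglu13} are universal with no asymptotic loss, but they alter the construction and need longer blocks. We keep Ar{\i}kan's transform and decoder. Quantitative versions of the more capable and less noisy relations were introduced by Kougang-Yombi and H\k{a}z{\l}a \cite{kougang24}. They control one difference of mutual informations, whereas \eqref{eq:intro} requires the sum of the positive parts of $n$ such differences. Throughout, the decoder knows the actual statistics.

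\prlsection{Structure}
Section~\ref{sec:prelim} fixes notation and collects basic facts. Section~\ref{sec:pairs} proves \eqref{eq:intro}, and Section~\ref{sec:classes} treats infinite classes of sources and channels. Section~\ref{sec:converse} contains the converse and the counterexample.

\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$, $x^i=(x_1,\dots,x_i)$, $x_j^i=(x_j,\dots,x_i)$ and $[t]^+=\max\{t,0\}$. The logarithm $\log$ has base $2$, and $H_b$ is the binary entropy function. All alphabets are finite.

Let $\W$ and $\V$ be discrete memoryless channels (DMCs) with input $X$ and outputs $Y$ and $Z$. Let $I_\W(P)$ denote $I(X;Y)$ for $X\sim P$, and put $f=I_\W-I_\V$. The channel $\W$ is \emph{more capable} than $\V$ if $f\ge0$. It is \emph{less noisy} than $\V$ if $I(U;Y)\ge I(U;Z)$ for every Markov chain $U-X-(Y,Z)$. For such a chain
\begin{equation}\label{eq:jensen}
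I(U;Z)-I(U;Y)=\E f(P_{X|U})-f(P_X),
\end{equation}
so $\W$ is less noisy than $\V$ exactly when $f$ is concave \cite{vandijk97}.

A \emph{source} is a distribution $S=P_{X,Y}$ with $X$ binary, and we set $C(S)=1-H(X|Y)$. A binary-input symmetric channel is identified with the source obtained from a uniform input, and $C(S)$ is then its capacity. For $n$ a power of two, take $n$ independent copies of $S$ and let $U^n=G_nX^n$, where $G_n=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)^{\otimes\log n}$. Define
\begin{equation}
h_i^n(S)=H(U_i|U^{i-1},Y^n),\qquad \D_\epsilon^n(S)=\{i\in[n]:h_i^n(S)\le\epsilon\}.
\end{equation}
We fix $\beta\in(0,\frac12)$ and write $\D^n(S)$ for this set when $\epsilon=\epsilon_n:=2^{-n^\beta}$.

\begin{myprop}[\cite{arikan09,arikantelatar09,arikan10}]\label{prop:polar}
For every source, $|\D^n(S)|/n\to C(S)$. If $\mathcal A\subseteq\D_\epsilon^n(S)$, the SC decoder recovers $X^n$ from $Y^n$ and $(U_i)_{i\notin\mathcal A}$ in $O(n\log n)$ operations, with error probability at most $n\epsilon$.
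\end{myprop}

For a symmetric channel, $\mathcal A$ is the information set of a channel code of rate $|\mathcal A|/n$ with the same guarantees. The chain rule gives $\sum_i(1-h_i^n(S))=nC(S)$, and therefore
\begin{equation}\label{eq:indicator}
\sum_{i=1}^n\Big|\mathbf 1\{i\in\D^n(S)\}-\big(1-h_i^n(S)\big)\Big|\le nC(S)-|\D^n(S)|+2n\epsilon_n=o(n).
\end{equation}
The next statement is essentially contained in \cite[Theorem~5]{hassani09}.

\begin{myprop}\label{prop:loss}
For any two sources the \emph{loss} $L(S,T):=\lim_n\frac1n|\D^n(T)\setminus\D^n(S)|$ exists, and
\begin{equation}
L(S,T)=\sup_n\frac1n\sum_{i=1}^n\big[h_i^n(S)-h_i^n(T)\big]^+ .
\end{equation}
\end{myprop}
\begin{proof}
By \eqref{eq:indicator}, the sum differs from $|\D^n(T)\setminus\D^n(S)|$ by $o(n)$. The factorization $G_{2n}=G_n\otimes G_2$ and the chain rule give $h_{2i-1}^{2n}+h_{2i}^{2n}=2h_i^n$. Since $[\,\cdot\,]^+$ is convex, the normalized sum is nondecreasing in $n$.
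\end{proof}

Put $v_0=1/(2\ln2)$. For $s\in[0,1]$ we will use the standard expansion
\begin{equation}\label{eq:series}
c(s):=1-H_b\Big(\frac{1-\sqrt s}2\Big)=\sum_{k\ge1}c_ks^k,\qquad c_k=\frac{v_0}{k(2k-1)},\qquad\sum_{k\ge1}c_k=1 .
\end{equation}

\begin{mydef}
The \emph{squared bias} of a source $S=P_{X,Y}$ is the random variable $s_Y=(P_{X|Y}(0|Y)-P_{X|Y}(1|Y))^2$. For $v\in(0,1]$ and for a function $g$ of $v$, let
\begin{equation}
J_S(v)=\E\Big[\frac{s_Y}{1-s_Y+s_Yv}\Big],\qquad\av g=\frac1{\ln2}\int_0^1(1-x)\,g(1-x^2)\,dx .
\end{equation}
\end{mydef}

We have $0\le J_S(v)\le1/v$ and $\av{1/v}=1$. Integrating the geometric series term by term gives
\begin{equation}\label{eq:area}
\av{\frac s{1-s+sv}}=c(s),\qquad\av{J_S}=\E\,c(s_Y)=C(S).
\end{equation}
For symmetric channels, $J_S$ is the quantity compared in the $\chi^2$ criterion for the less noisy relation \cite{makur18,hirche25}.

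\section{Universality for Arbitrary Pairs of Channels and Sources}\label{sec:pairs}

We measure the failure of the less noisy relation by the smallest concave correction that makes $f$ concave.

\begin{mydef}
Let $\W$ and $\V$ be DMCs with the same input alphabet. A function $\varphi\ge0$ on the set of input distributions is \emph{admissible} if both $\varphi$ and $\varphi+f$ are concave. We denote by $\delta=\delta_{\W,\V}$ the pointwise infimum of all admissible functions.
\end{mydef}

The function $I_\V$ is admissible. An infimum of concave functions is concave, so $\delta$ is itself admissible. It vanishes identically if and only if $\W$ is less noisy than $\V$.

\begin{mythm}\label{thm:tensor}
Let $X^n$ be i.i.d.\ with distribution $P$ on a finite alphabet, and let $Y^n$ and $Z^n$ be the outputs of $\W^n$ and $\V^n$. For every $n\ge1$,
\begin{equation}\label{eq:tensor}
\sup\ \sum_{i=1}^m\big[I(U_i;Z^n|U^{i-1})-I(U_i;Y^n|U^{i-1})\big]^+=n\,\delta(P),
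\end{equation}
where the supremum is over all $m$ and all sequences $U^m$ such that $U^m-X^n-(Y^n,Z^n)$ is a Markov chain.
\end{mythm}
\begin{proof}
We may take $Y^n$ and $Z^n$ to be independent given $X^n$. For the upper bound we exchange the outputs one at a time, as in \cite{csiszar78} and in Nair's proof of \cite[Proposition~5]{sutter13}. Let $O_j=(Y^{j-1},Z_{j+1}^n)$. The pairs $(O_j,Y_j)$ and $(O_{j+1},Z_{j+1})$ consist of the same variables, so telescoping gives
\begin{equation}\label{eq:telescope}
I(U_i;Z^n|U^{i-1})-I(U_i;Y^n|U^{i-1})=\sum_{j=1}^n\Big(I(U_i;Z_j|U^{i-1},O_j)-I(U_i;Y_j|U^{i-1},O_j)\Big).
\end{equation}
Let $\pi_{j,i}$ be the conditional distribution of $X_j$ given $(U^i,O_j)$. For fixed $j$, the sequence $\pi_{j,0},\dots,\pi_{j,m}$ is a martingale with mean $P$. Since $(U^m,O_j)-X_j-(Y_j,Z_j)$ is a Markov chain, we can apply \eqref{eq:jensen} conditionally on $(U^{i-1},O_j)$. The $j$th term of \eqref{eq:telescope} thus equals
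\begin{equation}
\E f(\pi_{j,i})-\E f(\pi_{j,i-1})\le\E\,\delta(\pi_{j,i-1})-\E\,\delta(\pi_{j,i}),
\end{equation}
where the inequality is Jensen's inequality for $\delta+f$. The right-hand side is nonnegative because $\delta$ is concave. Its sum over $j$ therefore also bounds the positive part of \eqref{eq:telescope}. Summing over $i$, we find that the sum in \eqref{eq:tensor} is at most
\begin{equation}
\sum_{j=1}^n\big(\E\,\delta(\pi_{j,0})-\E\,\delta(\pi_{j,m})\big)\le n\,\delta(P).
\end{equation}

For the lower bound, let $\varphi(P)$ be the supremum for $n=1$. We show that $\varphi$ is admissible.\footnote{Ma and Ishwar \cite{ma13} use a similar argument to describe interactive source coding with unboundedly many messages by a least concave functional.} Suppose that $P=\lambda_0P_0+\lambda_1P_1$ is a convex combination. Let $U_1=b$ with probability $\lambda_b$, and let $X\sim P_b$ given $U_1=b$. Append a nearly optimal sequence for $P_0$, whose variables are set to a constant when $U_1=1$. Then append one for $P_1$, constant when $U_1=0$. By \eqref{eq:jensen},
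\begin{equation}
\varphi(P)\ge\big[\lambda_0f(P_0)+\lambda_1f(P_1)-f(P)\big]^++\lambda_0\varphi(P_0)+\lambda_1\varphi(P_1).
\end{equation}
Hence $\varphi$ and $\varphi+f$ are concave, and $\varphi\ge\delta$. For general $n$, concatenate independent nearly optimal sequences for $X_1,\dots,X_n$.
\end{proof}

The $i$th term in \eqref{eq:tensor} equals $[H(U_i|U^{i-1},Y^n)-H(U_i|U^{i-1},Z^n)]^+$. The upper bound thus applies to polar transforms with any kernel over any finite alphabet. For binary sources, linearity of the transform gives an explicit bound that is at least as strong and also allows the input distributions to differ. This is the main result of the section.

\begin{mythm}\label{thm:pair}
Let $S$ and $T$ be any two sources and let $\Delta(S,T)=\av{[J_T-J_S]^+}$. For every power of two $n$,
\begin{equation}\label{eq:pair}
\sum_{i=1}^n\big[h_i^n(S)-h_i^n(T)\big]^+\le n\,\Delta(S,T).
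\end{equation}
If $S$ and $T$ arise from channels $\W$ and $\V$ with the same input distribution $P$, then $\Delta(S,T)\le\delta_{\W,\V}(P)$.
\end{mythm}
\begin{proof}
We use the usual symmetrization (see, e.g., \cite{honda13}). Let $\W_S$ be the channel that maps a bit $\tilde X$ to $(\tilde X\oplus X,Y)$, where $(X,Y)\sim S$ is independent of $\tilde X$. Let $\tilde X^n$ be uniform and $\tilde U^n=G_n\tilde X^n$. The vector $\tilde X^n\oplus X^n$ is independent of $(X^n,Y^n)$ and determines $\tilde U^n\oplus U^n$. Hence
\begin{equation}
H(\tilde U_i|\tilde U^{i-1},\tilde X^n\oplus X^n,Y^n)=h_i^n(S).
\end{equation}
By Theorem~\ref{thm:tensor}, inequality \eqref{eq:pair} follows once we show that $\delta_{\W_S,\W_T}$ equals $\Delta(S,T)$ at the uniform input.

Describe an input distribution by its bias $x=P_{\tilde X}(0)-P_{\tilde X}(1)$. Then $I_{\W_S}(x)=\E[c(s_Y)-c(s_Yx^2)]$. From \eqref{eq:series},
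\begin{equation}\label{eq:derivs}
\frac d{dx}c(sx^2)=\frac{\sqrt s\,\artanh(\sqrt s\,x)}{\ln2},\qquad\frac{d^2}{dx^2}c(sx^2)=\frac1{\ln2}\,\frac s{1-sx^2}.
\end{equation}
Thus $f=I_{\W_S}-I_{\W_T}$ satisfies $f''(x)=\big(J_T(1-x^2)-J_S(1-x^2)\big)/\ln2$. Define
\begin{equation}
\varphi(x)=\int_0^1\big(1-\max\{|x|,y\}\big)\,[f''(y)]^+\,dy .
\end{equation}
Since $(1-y)[f''(y)]^+$ is bounded, $\varphi$ is continuous on $[-1,1]$. It is nonnegative, vanishes at $\pm1$, and satisfies $\varphi''=-[f'']^+$, so it is admissible. Any admissible $\psi$ satisfies $\psi''\le\min\{0,-f''\}=\varphi''$ on $(-1,1)$ in the sense of distributions. Then $\psi-\varphi$ is concave with nonnegative limits at $\pm1$, and so $\psi\ge\varphi$. Therefore $\delta_{\W_S,\W_T}=\varphi$, and $\varphi(0)=\Delta(S,T)$.

For the last claim, let $\tilde X$ be uniform, let $(U^m,\tilde X)$ be independent of $(X,Y,Z)$, and put $U_0=\tilde X\oplus X$. Then
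\begin{equation}
I(U_i;U_0,Z|U^{i-1})-I(U_i;U_0,Y|U^{i-1})=I(U_i;Z|U_0,U^{i-1})-I(U_i;Y|U_0,U^{i-1}),
\end{equation}
and $(U_0,U^m)-X-(Y,Z)$ is a Markov chain. So every sequence for $(\W_S,\W_T)$ yields a sequence for $(\W,\V)$ whose sum in \eqref{eq:tensor} is at least as large. Apply Theorem~\ref{thm:tensor} with $n=1$ to both pairs.
\end{proof}

\begin{mycor}\label{cor:pair}
For any two sources, $L(S,T)\le\Delta(S,T)$ and
\begin{equation}
\lim_{n\to\infty}\tfrac1n|\D^n(S)\cap\D^n(T)|\ge\av{\min\{J_S,J_T\}}.
\end{equation}
If $J_S\ge J_T$, then $\D_\epsilon^n(T)\subseteq\D_\epsilon^n(S)$ for all $n$ and $\epsilon$. This holds in particular if $S$ and $T$ have the same input distribution and the channel of $S$ is less noisy than that of $T$.
\end{mycor}
\begin{proof}
The first claim follows from Proposition~\ref{prop:loss}. The limit equals $C(T)-L(S,T)$, and $C(T)=\av{J_T}$. If $\Delta(S,T)=0$, every term in \eqref{eq:pair} vanishes. For less noisy channels $\Delta(S,T)\le\delta(P)=0$, which by continuity means $J_S\ge J_T$.
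\end{proof}

\section{Universality for Classes of Sources and Channels}\label{sec:classes}

A universal code has to be chosen without knowing which member of a class $\cS$ occurs. By Proposition~\ref{prop:polar}, the index set $\bigcap_{S\in\cS}\D^n(S)$ gives error probability at most $n2^{-n^\beta}$ for every member. We denote its asymptotic density by
\begin{equation}
\rho(\cS)=\liminf_{n\to\infty}\frac1n\Big|\bigcap_{S\in\cS}\D^n(S)\Big| .
\end{equation}
Adding up the losses of the individual members is useless when $\cS$ is infinite. Instead we compare every member to a point on a path of simple channels, and apply Theorem~\ref{thm:pair} along the path. The following change of variables provides the path.

\begin{myprop}\label{prop:noise}
For a source with $C(S)>0$, the function $N_S(v):=1/J_S(v)-v$ is nonnegative, nondecreasing and concave on $(0,1]$. Every function $a+bv$ with $a,b\ge0$ equals $N_T$ for some source $T$.
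\end{myprop}
\begin{proof}
By the Cauchy--Schwarz inequality, $1/J_S(v)$ is the minimum of $\E[g^2(1-s_Y+s_Yv)]$ over all functions $g$ of $Y$ with $\E[g\sqrt{s_Y}]=1$. Hence $N_S$ is a minimum of the affine functions $\E[g^2(1-s_Y)]+v\,(\E[g^2s_Y]-1)$, whose coefficients are nonnegative. For the second claim, take a BSC followed by an erasure, such that the squared bias is $(1+b)/(1+a+b)$ with probability $1/(1+b)$ and $0$ otherwise. Then $1/J_T(v)=a+(1+b)v$.
\end{proof}

\begin{mythm}\label{thm:class}
Let $\Gamma:[0,1]\to[0,\infty)$ be continuous and convex, and put $R=\av{1/(v+\Gamma(v))}$. Let $\cS$ be a nonempty class of sources with $C(S)>0$ and $N_S\le\Gamma$ for all $S\in\cS$. Then $\rho(\cS)\ge R$, and for every power of two $n$,
\begin{equation}\label{eq:class}
\sum_{i=1}^n\ \sup_{S\in\cS}h_i^n(S)\le n(1-R).
\end{equation}
\end{mythm}
\begin{proof}
For $b\ge0$ let $a(b)=\min_{v\in[0,1]}(\Gamma(v)-bv)$, so that $\ell_b(v)=a(b)+bv$ is the highest line of slope $b$ below $\Gamma$. The function $a(b)$ is continuous, concave and nonincreasing. It is nonnegative exactly on an interval $[0,b^*]$ with $b^*\le\Gamma(1)$.

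Let $S\in\cS$. As $N_S$ is concave and $\Gamma$ is convex, some line $a+bv$ lies between them. We may assume $b\ge0$: if $b<0$, the constant $a+b$ also lies between them, because $N_S$ is nondecreasing. Also $a\ge0$, because $N_S\ge0$. It follows that $N_S\le\ell_b$ for some $b\in[0,b^*]$.

Fix $\eta>0$ and a grid $0=b_0<\dots<b_K=b^*$ with steps at most $\eta$. By Proposition~\ref{prop:noise} there are sources $T_k$ with $N_{T_k}=\ell_{b_k}+\eta$. Write $J_k$ for $J_{T_k}$. If $b_k\le b\le b_k+\eta$, then $\ell_b\le\ell_{b_k}+\eta$. So every $S\in\cS$ satisfies $J_S\ge J_k$ for some $k$, and Theorem~\ref{thm:pair} gives
\begin{equation}\label{eq:cover}
\sup_{S\in\cS}h_i^n(S)\le\max_kh_i^n(T_k)\le h_i^n(T_0)+\sum_{k=1}^K\big[h_i^n(T_k)-h_i^n(T_{k-1})\big]^+ .
\end{equation}
For fixed $v$, the function $b\mapsto\ell_b(v)$ is concave. Hence $J_0(v),\dots,J_K(v)$ is first nonincreasing and then nondecreasing, and
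\begin{equation}
\sum_{k=1}^K[J_{k-1}-J_k]^+=J_0-\min_kJ_k\le J_0-\frac1{v+\Gamma+\eta}.
\end{equation}
Now sum \eqref{eq:cover} over $i$ and apply Theorem~\ref{thm:pair} to each pair $(T_k,T_{k-1})$. Using $\sum_ih_i^n(T_0)=n(1-\av{J_0})$, we obtain
\begin{equation}\label{eq:finite}
\sum_{i=1}^n\max_kh_i^n(T_k)\le n(1-R_\eta),\qquad R_\eta=\av{\frac1{v+\Gamma+\eta}}.
\end{equation}
The number $K$ does not depend on $n$, so \eqref{eq:indicator} and \eqref{eq:finite} give $|\bigcap_k\D^n(T_k)|\ge nR_\eta-o(n)$. By \eqref{eq:cover} this intersection lies in $\D^n(S)$ for every $S\in\cS$. Both claims follow because $R_\eta\to R$ as $\eta\to0$, by monotone convergence.
\end{proof}

For $0<C<1$, let $\cS_C$ be the class of all sources with $C(S)\ge C$, i.e., with $H(X|Y)\le1-C$. It contains every binary-input symmetric DMC of capacity at least $C$.

\begin{mythm}\label{thm:all}
For every $C\in(0,1)$ we have $\rho(\cS_C)>\max\{C-0.072,\ 0.834\,C\}$.
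\end{mythm}
\begin{proof}
Put $u_0=1-v_0=0.2786\ldots$ and $x_0=\sqrt{u_0}$. We first claim that
\begin{equation}\label{eq:cbound}
c(s)\le\frac{v_0s}{1-u_0s}\qquad\text{for }s\in[0,1].
\end{equation}
The right side minus the left side is $v_0\sum_{k\ge1}d_ks^k$, with $d_k=u_0^{k-1}-1/(k(2k-1))$. Direct evaluation gives $d_1=0$, $d_2,d_3>0$ and $d_4<0$. For $k\ge4$ the ratio of consecutive terms of $1/(k(2k-1))$ is at least $28/45>u_0$, so all later $d_k$ are negative too. Both sides of \eqref{eq:cbound} equal $1$ at $s=1$. Hence $\sum_kd_ks^k\ge s^3\sum_kd_k=0$, which proves the claim.

Let $S\in\cS_C$. The function $vJ_S(v)$ is nondecreasing, so \eqref{eq:cbound} gives $vJ_S(v)\ge C$ for $v\ge v_0$. Since $N_S$ is nondecreasing, we have for all $v$
\begin{equation}\label{eq:simpleGamma}
N_S(v)\le\frac{1-C}C\max\{v,v_0\}.
\end{equation}
The right-hand side is convex, and Theorem~\ref{thm:class} yields
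\begin{equation}
\rho(\cS_C)\ge R=\av{\frac C{Cv+(1-C)\max\{v,v_0\}}}.
\end{equation}
In particular $R\ge C\av{1/\max\{v,v_0\}}=C\big(\log(1+x_0)+(1-x_0)^2\big)>0.834\,C$.

For the additive bound, compare $R$ with $C=\av{C/v}$. The two functions agree for $v\ge v_0$. For $v<v_0$ they differ by
\begin{equation}
\frac{v_0-v}{v\big(\frac v{1-C}+\frac{v_0}C\big)}\le\frac{v_0-v}{v(\sqrt{v_0}+\sqrt v)^2}=\frac1v\,\frac{\sqrt{v_0}-\sqrt v}{\sqrt{v_0}+\sqrt v},
\end{equation}
by the Cauchy--Schwarz inequality. Substitute $x=(1-t^2)/(1+t^2)$ in the integral and put $\tau=t_0^2=(1-x_0)/(1+x_0)=0.3090\ldots$. Then
\begin{equation}
C-R\le\frac1{\ln2}\int_0^{t_0}\Big(\frac{4t}{(t+t_0)(t+1/t_0)}-\frac{2t}{1+t^2}\Big)dt=\frac{(3+\tau)\log(1+\tau)-4\tau}{1-\tau},
\end{equation}
which equals $0.0715\ldots$.
\end{proof}

To apply this, start from the polar code for a source $T=P_{X,Z}$ with $0<H(X|Z)<1$ and take $C=C(T)$. The common index set of $\cS_C$ is a subset of $\D^n(T)$, and for large $n$ it omits at most $0.072\,n$ of its indices. The resulting code has the same complexity and error bound as the original one. It is reliable, in particular, for every $P_{X,Y}$ such that $P_{Y|X}$ is more capable than $P_{Z|X}$.

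For $C\le\frac12$, the bound \eqref{eq:simpleGamma} can be replaced by the exact envelope of the class. The formula of Corollary~\ref{cor:pair} then holds for the whole class.

\begin{mythm}\label{thm:half}
For $0<C\le\frac12$ we have $\rho(\cS_C)\ge\av{\inf_{S\in\cS_C}J_S}$. In particular, $\rho(\cS_{1/2})>0.445$.
\end{mythm}
\begin{proof}
For the first claim it suffices, by Theorem~\ref{thm:class}, to show that $\Gamma=\sup_{S\in\cS_C}N_S$ extends to a continuous convex function on $[0,1]$. Put $H=1-C$. For $s\in[0,1)$ write $e=1-c(s)$ and $r=s/(1-s)$.

\emph{The envelope.} By \eqref{eq:area}, $e=\frac1{\ln2}\int_0^1\frac{1-s}{(1-sx^2)(1+x)}dx$. Therefore
\begin{equation}
\frac\partial{\partial s}\big(e(1+rv)\big)=\frac1{\ln2}\int_0^1\frac{v-(1-x^2)}{(1-sx^2)^2(1+x)}\,dx .
\end{equation}
This has the sign of $v-v(s)$, where $v(s)$ is the mean of $1-x^2$ under the density on $[0,1]$ proportional to $(1-sx^2)^{-2}(1+x)^{-1}$. We have $v(0)=v_0$. The derivative $v'(s)$ is the covariance of the decreasing function $1-x^2$ and the increasing function $2x^2/(1-sx^2)$, so it is negative. Consequently, for $v=v(s)$ the minimum
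\begin{equation}
\Lambda(v)=\min_{s'\in[0,1)}\big(1-c(s')\big)\,\frac{1-s'+s'v}{1-s'}
\end{equation}
is attained at $s'=s$. This gives $\Lambda(v)=e(1+rv)$ and $\Lambda'(v)=er$.

Let $c(s_1)=C$, $r_1=s_1/(1-s_1)$ and $v_1=v(s_1)$. For $v=v(s)$ with $s\in[0,s_1]$ and any $S\in\cS_C$,
\begin{equation}
1-vJ_S(v)=\E\Big[\frac{1-s_Y}{1-s_Y+s_Yv}\Big]\le\frac{\E[1-c(s_Y)]}{\Lambda(v)}\le\frac H{\Lambda(v)} .
\end{equation}
Equality holds if $s_Y=s$ with probability $H/e$ and $s_Y=1$ otherwise. This proves the middle line of
\begin{equation}
\Gamma(v)=\begin{cases}1/r_1,&v\le v_1,\\ Hv/(\Lambda(v)-H),&v_1\le v\le v_0,\\ Hv/C,&v\ge v_0.\end{cases}
\end{equation}
The three expressions agree at $v_1$ and $v_0$. The first is an upper bound because $N_S$ is nondecreasing, and the third by \eqref{eq:simpleGamma}. They are attained by the BSC and the BEC of capacity $C$, respectively.

\emph{Convexity.} On $[v_1,v_0]$ we have $\Gamma'=H(e-H)/(\Lambda-H)^2$. This equals $0$ at $v_1$ and $H/C$ at $v_0$, matching the outer pieces. Put $s=\tanh^2\theta$, so that $r=\sinh^2\theta$, and let a dot denote $d/d\theta$. As $v$ decreases with $\theta$, it remains to show that $\Gamma'$ is nonincreasing in $\theta\in(0,\theta_1)$, where $\theta_1=\artanh\sqrt{s_1}$. The assumption $C\le\frac12$ gives $\theta_1<1.05$.

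Differentiating $e$, and using that $s$ is a stationary point in the definition of $\Lambda$, we get
\begin{equation}\label{eq:stationary}
\dot e=-\frac\theta{\ln2\,\cosh^2\theta},\qquad\dot e\,(1+rv)=-ev\dot r .
\end{equation}
Since $\dot e<0$ and $\Lambda-H\ge(e-H)(1+rv)$,
\begin{equation}
(\Lambda-H)\frac d{d\theta}\ln\Gamma'=\dot e\,\frac{\Lambda-H}{e-H}-2er\dot v\le-e(v\dot r+2r\dot v)=-\frac ev\,\frac d{d\theta}(rv^2).
\end{equation}
It is thus enough that $Q=1/(v\sinh\theta)$ be decreasing. Solving \eqref{eq:stationary} for $v$ gives
\begin{equation}
Q=2\ln2\,\frac{e\cosh^3\theta}\theta-\sinh\theta,\qquad\frac{\dot Q}{\cosh\theta}=-3+2\ln2\,(e\cosh\theta)\,\frac{3\theta\sinh\theta-\cosh\theta}{\theta^2}.
\end{equation}
The standard inequality $H_b(\alpha)\le2\sqrt{\alpha(1-\alpha)}$ says that $e\cosh\theta\le1$. The last fraction equals $-\theta^{-2}+\sum_{k\ge1}(6k-1)\theta^{2k-2}/(2k)!$ and so is increasing. At $\theta=1.05$ it is less than $2.13<3/(2\ln2)$. Hence $\dot Q<0$, and $\Gamma$ is convex.

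\emph{The value at $C=\frac12$.} Let $M(x)=\sup_{S\in\cS_{1/2}}\E[(1-s_Y)/(1-s_Yx^2)]$ and $x_1=\sqrt{1-v_1}$. Then $M=\frac12$ on $[0,x_0]$ and $M(x)=H/\Lambda(1-x^2)$ on $[x_0,x_1]$. On $[x_1,1]$ the BSC is extremal, with $s_1=0.60831\ldots$. Splitting the integral at $x_1$ and using \eqref{eq:derivs},
\begin{align}
\av{\inf_SJ_S}={}&\tfrac12\log(1+x_1)-\frac1{\ln2}\int_{x_0}^{x_1}\frac{M(x)-\frac12}{1+x}\,dx\nonumber\\
&+\Big(\tfrac12-c(s_1x_1^2)-\frac{(1-x_1)\sqrt{s_1}\,\artanh(\sqrt{s_1}\,x_1)}{\ln2}\Big).\label{eq:value}
\end{align}
The formulas for $Q$ and $\Lambda$ give the following values, rounded to five decimals.
\begin{center}
\begin{tabular}{c|ccc}
$\theta$&$0$&$\ln2$&$\theta_1=1.04523$\\\hline
$x$&$0.52788$&$0.59656$&$0.67084$\\
$M(x)$&$0.50000$&$0.50839$&$0.53933$
\end{tabular}
\end{center}
The first term of \eqref{eq:value} exceeds $0.3702$ and the last exceeds $0.0772$. As a supremum of convex functions, $M$ lies below its chords. This gives $\int_{x_0}^{x_1}(M-\frac12)\,dx<0.0021$. Since $(1+x_0)\ln2>1.05$, the subtracted term is less than $0.002$, and the total exceeds $0.445$.
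\end{proof}

\section{Limits of Universality without Rate Loss}\label{sec:converse}

We now ask when the loss vanishes. Let $\mu_k(S)=\E[s_Y^k]$. These moments multiply under addition of independent bits, a fact familiar from density evolution \cite{richardson08}. As a result, the first index alone gives a necessary condition.

\begin{myprop}\label{prop:moments}
Suppose that $L(S,T)=0$ and that $k$ is the smallest integer with $\mu_k(S)\ne\mu_k(T)$. Then $\mu_k(S)>\mu_k(T)$.
\end{myprop}
\begin{proof}
We have $U_1=X_1\oplus\dots\oplus X_n$, whose squared bias given $Y^n$ is $s_{Y_1}\cdots s_{Y_n}$. Thus $1-h_1^n(S)=\sum_lc_l\,\mu_l(S)^n$. The moments are nonincreasing in $l$, so Proposition~\ref{prop:loss} gives
\begin{equation}
0\le h_1^n(T)-h_1^n(S)=\sum_{l\ge k}c_l\big(\mu_l(S)^n-\mu_l(T)^n\big)\le\mu_k(S)^n-c_k\,\mu_k(T)^n .
\end{equation}
If $\mu_k(S)<\mu_k(T)$, this fails for large $n$.
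\end{proof}

\begin{mythm}\label{thm:converse}
Let $\W$ and $\V$ be binary-input DMCs, and let $S_p$ and $T_p$ be the sources they produce from a Bernoulli$(p)$ input. The following are equivalent.
\begin{enumerate}
\item[(a)] $\W$ is less noisy than $\V$.
\item[(b)] $\D_\epsilon^n(T_p)\subseteq\D_\epsilon^n(S_p)$ for all $p$, $n$ and $\epsilon$.
\item[(c)] $L(S_p,T_p)=0$ for all $p$ in a dense subset of $(0,1)$.
\end{enumerate}
\end{mythm}
\begin{proof}
That (a) implies (b) is \cite[Theorem~10]{sutter13}, and is contained in Corollary~\ref{cor:pair}. Clearly (b) implies (c). Assume (c). From $P_{X|Y}(1|y)-p=p(1-p)(\W(y|1)-\W(y|0))/P_Y(y)$ we obtain
\begin{equation}
-\ln2\,\frac{d^2I_\W}{dp^2}=\sum_y\frac{(\W(y|1)-\W(y|0))^2}{P_Y(y)}=\frac{\mu_1(S_p)-(1-2p)^2}{4p^2(1-p)^2},
\end{equation}
and likewise for $\V$. By Proposition~\ref{prop:moments}, $\mu_1(S_p)\ge\mu_1(T_p)$ on a dense set. By continuity $f''\le0$ on $(0,1)$, which is (a).
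\end{proof}

The same proposition extends the example of \cite{hassani09} to all pairs of equal capacity.

\begin{mycor}
If $C(S)=C(T)$, then $L(S,T)=0$ if and only if the squared biases of $S$ and $T$ have the same distribution.
\end{mycor}
\begin{proof}
We have $L(S,T)-L(T,S)=C(T)-C(S)=0$. If the loss vanishes, Proposition~\ref{prop:moments} applies in both directions. So all moments agree, and they determine a distribution on $[0,1]$. Conversely, equal distributions give $J_S=J_T$, and Corollary~\ref{cor:pair} applies.
\end{proof}

Theorem~7 and Corollary~9 of \cite{sutter13}, restated as \cite[Proposition~2.3]{renes14}, assert that the loss vanishes for a more capable pair at an input that maximizes $f$. The following pair shows that this is not so.

\begin{myprop}\label{prop:counter}
Let $\W$ act as $\BSC(\frac14)$ with probability $0.16$ and as $\BSC(\frac1{10})$ otherwise, the receiver being told which. Let $\V$ be $\BSC(\frac1{10})$ followed by an erasure with probability $0.11$. Then $\W$ is more capable than $\V$, and the uniform input is the unique maximizer of $I(X;Y)-I(X;Z)$. The corresponding sources $S$ and $T$ satisfy $L(S,T)>0$.
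\end{myprop}
\begin{proof}
Here $f=0.16\,I_{\BSC(1/4)}-0.05\,I_{\BSC(1/10)}$. As a function of the input bias $x$, it is even and vanishes at $\pm1$. By \eqref{eq:derivs}, for $0<x<1$,
\begin{equation}
-\frac{\ln2}{0.04}f'(x)=2\artanh\frac x2-\artanh\frac{4x}5=\artanh\frac{4x}{4+x^2}-\artanh\frac{4x}5>0 .
\end{equation}
Hence $f\ge0$, with its only maximum at $x=0$.

Let $S^+$ be the source with bit $X_2$ and side information $(Y_1,Y_2,X_1\oplus X_2)$, and define $T^+$ likewise. From $G_{2n}=G_2\otimes G_n$ we get $h_{n+i}^{2n}(S)=h_i^n(S^+)$. So $L(S,T)\ge\frac12L(S^+,T^+)$ by Proposition~\ref{prop:loss}. For our symmetric channels, the side information amounts to two independent uses of the channel on $X_2$. Two BSC outputs with squared biases $s,s'<1$ agree or disagree with probability $(1\pm\sqrt{ss'})/2$. One minus the resulting squared bias is $(1-s)(1-s')/(1\pm\sqrt{ss'})^2$, whose mean is $(1-s)(1-s')/(1-ss')$. The squared biases in our example are $0$, $\frac14$ and $\frac{16}{25}$, so
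\begin{align}
1-\mu_1(S^+)&=0.16^2\cdot\tfrac35+2\cdot0.16\cdot0.84\cdot\tfrac9{28}+0.84^2\cdot\tfrac9{41}=0.25664\ldots,\\
1-\mu_1(T^+)&=0.11^2+2\cdot0.11\cdot0.89\cdot\tfrac9{25}+0.89^2\cdot\tfrac9{41}=0.25646\ldots.
\end{align}
Thus $\mu_1(S^+)<\mu_1(T^+)$, and $L(S^+,T^+)>0$ by Proposition~\ref{prop:moments}.
\end{proof}

The proof in \cite{sutter13} argues that the bits $U_i$ with $i\notin\D^n(S)$ have almost full joint entropy given $Z^n$. Its last step infers that almost all of these indices lie outside $\D^n(T)$. This step fails because $h_i^n(T)$ also conditions on the earlier bits with indices in $\D^n(S)$.

\section{Discussion}

The less noisy theorem is the zero case of an inequality that holds for all pairs of channels, and this inequality is strong enough to be summed along a path. The summation matters for Theorem~\ref{thm:half}. Suppose one designs the code for a single source $T$ with $J_T\le J_S$ for all $S\in\cS_{1/2}$, as the less noisy theorem would suggest. Then $N_T$ is concave and lies above $\Gamma$, hence above the chord $1/r_1+(1-1/r_1)v$. The channel that Proposition~\ref{prop:noise} assigns to this line has capacity $0.4198\ldots$, so no such design reaches rate $0.42$. By Theorem~\ref{thm:half} and \cite{hassani09}, the true value of $\rho(\cS_{1/2})$ lies between $0.445$ and $0.482$.

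The constant in Theorem~\ref{thm:tensor} is optimal over all sequences $U^m$, but Ar{\i}kan's transform need not attain it. For $0<\alpha<\frac12$, the pair $S=\BSC(\alpha)$ and $T=\BEC(2\sqrt{\alpha(1-\alpha)})$ has $L(S,T)=0$ by the Bhattacharyya argument of \cite{hassani09}, although $\Delta(S,T)>0$. For the BEC and the BSC of capacity $\frac12$, Corollary~\ref{cor:pair} gives a common rate of $0.446$. The single-letter bound of \cite{hassani09} for this pair is $0.374$, and their computation over six levels of the polarization tree gives $0.461$.

We proved $\rho(\cS)\ge\av{\inf_{S\in\cS}J_S}$ for all pairs of sources and for all classes whose envelope $\sup_SN_S$ is continuous and convex on $[0,1]$. We do not know whether it holds for every class.

\end{document}
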